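\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{assMME}{Assumption MME}
\newtheorem*{assCME}{Assumption CME}
\newtheorem*{assID}{Assumption ID}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbb{E}}
\newcommand{\prob}{\overset{p}{\rightarrow}}
\newcommand{\dist}{\overset{d}{\rightarrow}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\textsc{A Short Proof of Asymptotic Normality for Measurement Error
Robust Moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evdokimov and Zeleneev (2026) correct general moment conditions for
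Errors-In-Variables (EIV) of moderate size, and prove that the resulting GMM
estimator is asymptotically normal and centered at the truth. We give a short
proof of their theorem under the same assumptions. The correction is exactly
unbiased on polynomials, so a single Taylor remainder bound suffices to compare
the corrected moment of one observation with its error-free counterpart. After
this comparison, limit theorems are needed only for error-free data, and no
sample average is expanded in the measurement errors. The argument also covers
errors that shrink arbitrarily slowly, and multivariate EIV.
\end{abstract}

\section{Introduction}

A mismeasured covariate generally invalidates the moment conditions on which an
estimator is built. Suppose that the parameter $\theta_0$ is defined by
\begin{equation}
\e[g(X_i^*,S_i,\theta)]=0 \text{ iff } \theta=\theta_0, \label{eq:model}
\end{equation}
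and that the data contain $S_i$ and $X_i=X_i^*+\varepsilon_i$, but not $X_i^*$.
Putting $X_i$ in the place of $X_i^*$ typically shifts the expectation in
\eqref{eq:model} by an amount of the order of the variance of $\varepsilon_i$.
The Generalized Method of Moments (GMM) estimator inherits this
Errors-In-Variables (EIV) bias.

\begin{example*}[Nonlinear Regression]
Let $\e[Y_i|X_i^*,Z_i]=\rho(X_i^*,\theta_0)$, with $Z_i$ an instrument and
$S_i=(Y_i,Z_i)$. A natural choice is
$g(x,s,\theta)=(y-\rho(x,\theta))\varphi(x,z)$ for a vector of functions
$\varphi$. The EIV bias comes from the curvature of this product in $x$.
\hfill$\blacksquare$
\end{example*}

\citet[henceforth EZ]{EZ} subtract from $g$ a linear combination of its
$x$-derivatives of orders $2,\dots,K$, and estimate the coefficients along with
$\theta_0$. They call this the Measurement Error Robust Moments (MERM)
estimator. Their main result, Theorem~2, says that the usual GMM limit theory
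applies to it when the standard deviation $\sigma_n$ of the error satisfies
$\sqrt n\,\sigma_n^{K+1}\to0$.

The purpose of this paper is to prove that theorem more simply. EZ expand $g$
and each of the $K-1$ derivatives separately, regroup the results into a double
sum, and solve a triangular system to cancel its mean. Four auxiliary lemmas
follow. For the central limit theorem, the expansion is summed over the sample
and four groups of terms are bounded in probability. Further expansions handle
uniform convergence, the population Jacobian, and the covariance matrix.

Two observations remove most of this work. First, the correction is a linear
operator that has no bias on polynomials of degree at most $K$. We may
therefore discard the Taylor polynomial of $g$ \emph{before} applying the
correction. One remainder is left, and there is nothing to regroup. Second, let
$D_i$ be the difference between the corrected and the error-free moments of
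observation $i$ at the true parameters. The $D_i$ are i.i.d., so
\begin{equation}
\e\Big\Vert n^{-1/2}\sum_{i=1}^nD_i\Big\Vert^2
=\e\norm{D_i}^2+(n-1)\norm{\e D_i}^2. \label{eq:mse}
\end{equation}
Thus only the \emph{mean} of $D_i$ has to be controlled to a high order. For
$D_i$ itself a crude first-order bound is enough. The same crude bound gives
uniform convergence and the limits of the Jacobian and the covariance matrix.

The simplification concerns the treatment of the measurement errors. Once they
are dealt with, we finish with the usual GMM first-order condition, as EZ do.
The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:theorem}. It
uses none of the lemmas of EZ. Beyond elementary facts, it relies on the central
limit theorem and the uniform law of large numbers for an i.i.d.\ sequence with
a fixed distribution.

\smallskip
\noindent\textbf{Related Literature} The estimator, the assumptions, and the
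theorem are due to EZ, and theirs is the only earlier proof known to us.
Small-error approximations were used before by \citet{WF}, \citet{CS}, and
\citet{Chesher}, among others.

The tools we use are classical. Polynomials in a noisy variable that are
unbiased for powers of the true one are the Appell polynomials of the noise; see
\citet{Ta}. Recursions of this kind underlie polynomial regression with EIV
\citep{HNIP,ChengS}. See also \citet{Stefanski} for unbiased estimation under
normal errors, and \citet{Calmon} for polynomials under general noise. Bounding
a functional that vanishes on polynomials by subtracting a polynomial from its
argument is the principle behind Peano's kernel theorem and the lemma of
\citet{BH}. Transferring a central limit theorem by a mean-square comparison is
familiar from the projection method \citep[Chapter~11]{vdV}. The GMM step
follows \citet{Hansen} and \citet{NM}.

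\smallskip
\noindent\textbf{Organization of the paper} Section~\ref{sec:framework}
explains the comparison with the error-free model and states the theorem.
Section~\ref{sec:ext} records two by-products of the argument. Regularity
conditions and proofs are in the appendices.

\section{Framework and Main Result}\label{sec:framework}

Let $X_i^*$ be scalar. As in the proof of EZ, the function $g$ and the
distribution of $(X_i^*,S_i)$ are fixed, while the distribution of
$\varepsilon_i$ may change with $n$. Hence
$\sigma_n\equiv(\e[\varepsilon_i^2])^{1/2}$ and the noise-to-signal ratio
$\tau_n\equiv\sigma_n/\sigma_{X^*}$ have the same order. We write $g_x^{(k)}$
for the $k$-th derivative of $g$ in $x$, and
$g_i^*\equiv g(X_i^*,S_i,\theta_0)$.

\subsection{Special Case: Quadratic Correction}

The idea is easiest to see when $K=2$. Write
\[
f(t)\equiv g(X_i^*+t,S_i,\theta_0)=g_i^*+a_it+c_it^2+r(t),
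\]
where $r$ is the Taylor remainder. At the true parameters, the corrected moment
is
\[
f(\varepsilon_i)-\tfrac12\sigma_n^2f''(\varepsilon_i)
=g_i^*+\big\{a_i\varepsilon_i+c_i(\varepsilon_i^2-\sigma_n^2)\big\}
+\big\{r(\varepsilon_i)-\tfrac12\sigma_n^2r''(\varepsilon_i)\big\}.
\]
For an independent, centered error, the first bracket has mean zero and is of
order $\sigma_n$. The second is of order $\sigma_n^3$. So the right-hand side of
\eqref{eq:mse} is of order $\sigma_n^2+n\sigma_n^6$, and it vanishes in the
limit when $\sigma_n=o(n^{-1/6})$.

\subsection{General Case: Correction of Order $K$}

The measurement error satisfies the following two conditions of EZ.

\begin{assMME}
\emph{(Moderate Measurement Errors)} There are an integer $K\ge2$ and constants
$L\ge K+1$ and $C>0$ such that (i) $\tau_n=o(n^{-1/(2K+2)})$ and (ii)
$\e|\varepsilon_i|^L\le C\sigma_n^L$.
\end{assMME}

\begin{assCME}
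\emph{(Classical Measurement Error)} The error $\varepsilon_i$ has mean zero
and is independent of $(X_i^*,S_i)$.
\end{assCME}

Let $\gamma=(\gamma_2,\dots,\gamma_K)'$ and
$\beta=(\theta',\gamma')'\in\mathcal B\equiv\Theta\times\Gamma$. The corrected
moment function is
\[
\psi(x,s,\beta)\equiv g(x,s,\theta)-\sum_{k=2}^K\gamma_kg_x^{(k)}(x,s,\theta).
\]
The true parameter is $\beta_0\equiv(\theta_0',\gamma_0')'$, where, with
$m_k\equiv\e[\varepsilon_i^k]/k!$ and empty sums equal to zero,
\begin{equation}
\gamma_{0k}\equiv m_k-\sum_{\ell=2}^{k-2}\gamma_{0\ell}\,m_{k-\ell},
\qquad 2\le k\le K. \label{eq:gamma}
\end{equation}
It helps to view the correction as the linear operator
$Tf\equiv f-\sum_{k=2}^K\gamma_{0k}f^{(k)}$. Recursion \eqref{eq:gamma} then
says that
\begin{equation}
\e[(Tp)(\varepsilon_i)]=p(0)
\quad\text{for every polynomial $p$ of degree at most $K$.} \label{eq:exact}
\end{equation}
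We check this in Appendix~\ref{app:lemma}. Written out for monomials,
\eqref{eq:exact} is the linear system from which EZ derive $\gamma_0$.

Put $\psi_i(\beta)\equiv\psi(X_i,S_i,\beta)$ and
$\Psi_i(\beta)\equiv\nabla_\beta\psi_i(\beta)$. Let $\psi_i^*(\beta)$ and
$\Psi_i^*(\beta)$ be the same functions with $X_i^*$ in place of $X_i$, and let
$\psi^*(\beta)$ and $\Psi^*(\beta)$ be their expectations. Finally, let
$\beta^*\equiv(\theta_0',0')'$, and let $\mathcal N$ be the small closed ball
around $\beta^*$ fixed in Appendix~\ref{app:reg}. The next lemma concerns a
single observation, and it contains everything we need to know about the
measurement errors.

\begin{lemma}\label{lem:compare}
Let Assumptions MME, CME, and \ref{ass:smooth}--\ref{ass:moments} hold. Then
$\beta_0\to\beta^*$, and
\begin{enumerate}[(i)]
\item $\norm{\e[\psi_i(\beta_0)-g_i^*]}=O(\sigma_n^{K+1})$;
\item $\e\norm{\psi_i(\beta_0)-g_i^*}^2=O(\sigma_n^2)$;
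\item $\e\sup_{\mathcal B}\norm{\psi_i(\beta)-\psi_i^*(\beta)}
+\e\sup_{\mathcal N}\norm{\Psi_i(\beta)-\Psi_i^*(\beta)}=O(\sigma_n)$.
\end{enumerate}
\end{lemma}

Part (i) corresponds to Lemma~1 of EZ, and is the only part that uses the
cancellation \eqref{eq:exact}.

\subsection{The MERM Estimator}

Let a bar denote a sample average. Given a weighting matrix $\hat\Xi\prob\Xi$,
the MERM estimator is
\[
\hat\beta\in\argmin_{\beta\in\mathcal B}\hat Q(\beta),\qquad
\hat Q(\beta)\equiv\overline\psi(\beta)'\,\hat\Xi\,\overline\psi(\beta).
\]
Identification is required only in the error-free model.

\begin{assID}
\emph{(Identification)} (i) The columns of $\Psi^*\equiv\Psi^*(\beta^*)$ are
linearly independent. (ii) The only zero of $\psi^*(\cdot)$ in $\mathcal B$ is
$\beta^*$.
\end{assID}

\begin{theorem}[Asymptotic Normality; EZ, Theorem 2]\label{thm:main}
For each $n$, let $(X_i^*,S_i,\varepsilon_i)$, $i=1,\dots,n$, be i.i.d., and let
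Assumptions MME, CME, ID, and \ref{ass:smooth}--\ref{ass:moments} hold. Then
\[
n^{1/2}\Sigma^{-1/2}(\hat\beta-\beta_0)\dist N(0,I_{\dim(\beta)}),
\]
where $\Psi\equiv\e[\Psi_i(\beta_0)]$,
$\Omega_{\psi\psi}\equiv\e[\psi_i(\beta_0)\psi_i(\beta_0)']$, and
\[
\Sigma\equiv(\Psi'\Xi\Psi)^{-1}\Psi'\Xi\Omega_{\psi\psi}\Xi\Psi
(\Psi'\Xi\Psi)^{-1}.
\]
\end{theorem}

\begin{remark}
Parts (i) and (ii) of Lemma~\ref{lem:compare} bound the two terms of
\eqref{eq:mse}, and so carry the central limit theorem over from the error-free
model. Part (iii) does the same for the uniform law of large numbers. The matrix
$\Sigma$ needs no separate analysis, because (ii) gives the limit of
$\Omega_{\psi\psi}$ and (iii) gives that of $\Psi$.
\end{remark}

\section{Extensions}\label{sec:ext}

The proof of Theorem~\ref{thm:main} does not use this section.

\subsection{Slowly Shrinking Errors}

Replace Assumption MME(i) by $\tau_n\to0$. The proof of
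Lemma~\ref{lem:compare} uses no more than this. Equation \eqref{eq:score} then
gives $\overline\psi(\beta_0)=O_p(n^{-1/2}+\tau_n^{K+1})$. In particular
$\overline\psi(\beta_0)\prob0$, which is all that the derivation of
\eqref{eq:linear} takes from \eqref{eq:score}. Therefore
\[
\hat\beta-\beta_0=O_p(n^{-1/2}+\tau_n^{K+1}),
\]
however slowly $\tau_n$ shrinks. This includes the $\sqrt n$-consistency at the
boundary $\tau_n=O(n^{-1/(2K+2)})$ that EZ note in their Remark~3.

\subsection{Several Mismeasured Variables}

Let $X_i^*\in\mathbb R^d$. Section~4.2 of EZ proposes the moment function
$\psi=g-\sum_{2\le|\kappa|\le K}\gamma_\kappa\partial_\kappa g$, where $\kappa$
is a multi-index. With $m_\kappa\equiv\e[\varepsilon_i^\kappa]/\kappa!$, their
recursion for the true coefficients can be written as
\[
m_\kappa=\sum_{\nu\le\kappa,\ |\nu|\ge2}\gamma_{0\nu}\,m_{\kappa-\nu},
\qquad 2\le|\kappa|\le K.
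\]
In the assumptions, read $|\cdot|$ as the Euclidean norm, put
$\sigma_n^2\equiv\e|\varepsilon_i|^2$, and impose MME(i) on $\sigma_n$. Read
$g_x^{(k)}$ and $G_x^{(k)}$ as $k$-linear maps with the operator norm, and let
$\mathcal X\subseteq\mathbb R^d$ have nonempty interior.

Then Lemma~\ref{lem:compare} and Theorem~\ref{thm:main} hold as stated. Indeed,
the recursion is \eqref{eq:exact} for $p(t)=t^\kappa/\kappa!$, and it gives
$\gamma_{0\kappa}=O(\sigma_n^{|\kappa|})$ by induction. Bounds \eqref{eq:rem}
and \eqref{eq:crude} are obtained as before, by integrating along the segment
from $0$ to $t$. They control all partial derivatives because
$\norm{\partial_\kappa f}\le\norm{f^{(|\kappa|)}}$. No other step involves the
dimension of $X_i^*$.

\appendix
\numberwithin{equation}{section}

\section{Regularity Conditions}\label{app:reg}

\noindent\textbf{Notation.} The supports of $X_i^*$ and $X_i$ lie in a closed
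convex set $\mathcal X$, and $\mathcal S$ is the support of $S_i$. We write
$G\equiv\nabla_\theta g$, and $B_\delta(\theta_0)$ for the ball of radius
$\delta$ around $\theta_0$.

\begin{assumption}\label{ass:smooth}
\emph{(Moment function)} Model \eqref{eq:model} holds. There are an integer
$M\ge K+1$, a number $\delta>0$, and nonnegative functions
$b_1,b_2,b_{G1},b_{G2}$ with the following properties for every
$s\in\mathcal S$.
\begin{enumerate}[(i)]
\item For $\theta\in\Theta$, the function $g(\cdot,s,\theta)$ has $K$ continuous
derivatives on $\mathcal X$, and whenever $x,x+t\in\mathcal X$,
\begin{equation}
\norm{g_x^{(K)}(x+t,s,\theta)-g_x^{(K)}(x,s,\theta)}
\le b_1(x,s,\theta)|t|+b_2(x,s,\theta)|t|^{M-K}. \label{eq:lip}
\end{equation}
\item The derivatives $G_x^{(k)}$, $0\le k\le K$, exist and are continuous on
$\mathcal X\times\Theta$. For $\theta\in B_\delta(\theta_0)$, inequality
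\eqref{eq:lip} also holds with $(G,b_{G1},b_{G2})$ in place of $(g,b_1,b_2)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:space}
\emph{(Parameter space)} The sets $\Theta$ and $\Gamma$ are compact and have
$\theta_0$ and $0$, respectively, as interior points. Also,
$\gamma_0\in\Gamma$.
\end{assumption}

Fix a closed ball $\mathcal N\subseteq\mathcal B$ with center $\beta^*$ and
radius in $(0,\delta)$. Define the envelope
\[
A_i(\theta)\equiv\sum_{k=0}^K\norm{g_x^{(k)}(X_i^*,S_i,\theta)}
+b_1(X_i^*,S_i,\theta)+b_2(X_i^*,S_i,\theta),
\]
and define $A_{Gi}(\theta)$ in the same way from $(G,b_{G1},b_{G2})$.

\begin{assumption}\label{ass:moments}
\emph{(Moments and weighting)}
\begin{enumerate}[(i)]
\item $\e[A_i(\theta_0)^2]$, $\e\sup_{\Theta}A_i(\theta)$, and
$\e\sup_{B_\delta(\theta_0)}A_{Gi}(\theta)$ are bounded.
\item $\hat\Xi\prob\Xi$, and the matrices $\Xi$ and
$\Omega^*\equiv\e[g_i^*g_i^{*\prime}]$ are symmetric positive definite.
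\item The exponent in Assumption MME(ii) satisfies $L\ge2M$.
\end{enumerate}
\end{assumption}

These are Assumptions A.1--A.3 of EZ, regrouped. They bound each summand of the
envelopes, which is equivalent to bounding the sums. We omit their
A.1(ii)--(iii), which follow from their A.3(vi) and A.3(ii). We also keep their
conventions. Suprema and minimizers are taken to be measurable, and continuous
mixed derivatives may be taken in either order (Schwarz's theorem). Thus
$G_x^{(k)}=\nabla_\theta g_x^{(k)}$, and $\psi$ is continuously differentiable
in $\beta$, with
\[
\nabla_\beta\psi=\Big[G-\sum_{k=2}^K\gamma_kG_x^{(k)},\
-g_x^{(2)},\dots,-g_x^{(K)}\Big].
\]
Below, $C$ denotes constants that do not depend on $n$, $i$, or $\beta$.

\section{Proof of Lemma~\ref{lem:compare}}\label{app:lemma}

We have $\sigma_n\to0$, and Lyapunov's inequality gives
$\e|\varepsilon_i|^j=O(\sigma_n^j)$ for $1\le j\le2M$. By induction in
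\eqref{eq:gamma}, $\gamma_{0k}=O(\sigma_n^k)$. In particular,
$\beta_0\to\beta^*$.

Fix $i$ and $\theta$, and abbreviate $b_j=b_j(X_i^*,S_i,\theta)$. The function
$f(t)\equiv g(X_i^*+t,S_i,\theta)$ is defined on an interval containing $0$ and
$\varepsilon_i$. Write $f=p+r$, where $p$ is its Taylor polynomial of order $K$
at $0$. Then
\begin{equation}
\norm{r^{(k)}(t)}\le b_1|t|^{K+1-k}+b_2|t|^{M-k},\qquad0\le k\le K.
\label{eq:rem}
\end{equation}
For $k=K$ this is \eqref{eq:lip}, since $r^{(K)}(t)=f^{(K)}(t)-f^{(K)}(0)$.
Integrating from $0$ to $t$ takes us from $k$ to $k-1$, since $r^{(k-1)}(0)=0$.

\medskip
\noindent\textbf{Part (i).} We first check \eqref{eq:exact}. It is trivial for
constants. For the monomial $t^k/k!$ with $1\le k\le K$, its left-hand side is
$m_k-\sum_{\ell=2}^k\gamma_{0\ell}m_{k-\ell}$. This is zero by
\eqref{eq:gamma}, because $m_0=1$ and $m_1=0$. Linearity gives the general case.

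Now take $\theta=\theta_0$, so that
\[
\psi_i(\beta_0)-g_i^*=\big\{(Tp)(\varepsilon_i)-p(0)\big\}+(Tr)(\varepsilon_i).
\]
Conditioning on $(X_i^*,S_i)$ fixes $p$ and leaves the distribution of
$\varepsilon_i$ unchanged, so the bracket has mean zero by \eqref{eq:exact}. By
\eqref{eq:rem} and independence,
$\e\norm{r^{(k)}(\varepsilon_i)}=O(\sigma_n^{K+1-k})$. The coefficient of
$r^{(k)}$ in $Tr$ is $O(\sigma_n^k)$, so
$\e\norm{(Tr)(\varepsilon_i)}=O(\sigma_n^{K+1})$.

\medskip
\noindent\textbf{Parts (ii) and (iii).} Let
$w_i\equiv|\varepsilon_i|+|\varepsilon_i|^M$. Then $|\varepsilon_i|^j\le w_i$
for $1\le j\le M$, and $\e[w_i^2]=O(\sigma_n^2)$. For any $\theta\in\Theta$ and
$0\le k\le K$, \eqref{eq:rem} gives
\begin{equation}
\norm{f^{(k)}(\varepsilon_i)-f^{(k)}(0)}
=\Big\Vert\sum_{j=1}^{K-k}f^{(k+j)}(0)\frac{\varepsilon_i^j}{j!}
+r^{(k)}(\varepsilon_i)\Big\Vert\le A_i(\theta)\,w_i. \label{eq:crude}
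\end{equation}
This rests only on \eqref{eq:lip}, so for $\theta\in B_\delta(\theta_0)$ it also
holds with $(G,A_{Gi})$ in place of $(g,A_i)$. Since $\Gamma$ is bounded,
\begin{align*}
\norm{\psi_i(\beta)-\psi_i^*(\beta)}&\le CA_i(\theta)\,w_i
&&\text{on }\mathcal B,\\
\norm{\Psi_i(\beta)-\Psi_i^*(\beta)}&\le C\{A_i(\theta)+A_{Gi}(\theta)\}\,w_i
&&\text{on }\mathcal N.
\end{align*}
The envelopes are independent of $w_i$, so taking suprema and expectations
proves (iii). Next,
$\norm{\psi_i^*(\beta_0)-g_i^*}\le CA_i(\theta_0)\norm{\gamma_0}$ by the
definition of $\psi$. Hence
$\norm{\psi_i(\beta_0)-g_i^*}\le CA_i(\theta_0)(w_i+\norm{\gamma_0})$. Squaring
and taking expectations proves (ii). \hfill Q.E.D.

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

We use the uniform law of large numbers in the following form
\citep[Lemma~2.4]{NM}. Let $V_1,V_2,\dots$ be i.i.d., and let $a(V_i,\beta)$ be
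almost surely continuous in $\beta$ on a compact Euclidean set, with
$\e\sup_\beta\norm{a(V_i,\beta)}<\infty$. Then $\e[a(V_i,\beta)]$ is continuous,
and $\sup_\beta\norm{n^{-1}\sum_{i=1}^na(V_i,\beta)-\e[a(V_i,\beta)]}\prob0$.

\medskip
\noindent\textbf{Limits of the sample moments.} Apply \eqref{eq:mse} to
$D_i=\psi_i(\beta_0)-g_i^*$. By Lemma~\ref{lem:compare}(i)--(ii),
\begin{equation}
\e\big\Vert\sqrt n\,\{\overline\psi(\beta_0)-\overline g^{\,*}\}\big\Vert^2
=O(\sigma_n^2+n\sigma_n^{2K+2}), \label{eq:score}
\end{equation}
which tends to zero by Assumption MME(i). The central limit theorem for the
mean-zero vectors $g_i^*$ therefore gives
$\sqrt n\,\overline\psi(\beta_0)\dist N(0,\Omega^*)$.

The uniform law applies to $\psi_i^*$ on $\mathcal B$ and to $\Psi_i^*$ on
$\mathcal N$, since they are bounded by $CA_i(\theta)$ and
$C\{A_i(\theta)+A_{Gi}(\theta)\}$. So $\psi^*(\cdot)$ and $\Psi^*(\cdot)$ are
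continuous on these sets and, by Lemma~\ref{lem:compare}(iii) and Markov's
inequality,
\begin{equation}
\sup_{\mathcal B}\norm{\overline\psi(\beta)-\psi^*(\beta)}
+\sup_{\mathcal N}\norm{\overline\Psi(\beta)-\Psi^*(\beta)}\prob0.
\label{eq:unif}
\end{equation}

\medskip
\noindent\textbf{The estimator.} We may take $\hat\Xi$ symmetric, since
symmetrizing it does not change $\hat Q$. With probability approaching one
(w.p.a.1), its eigenvalues lie in a fixed compact subset of $(0,\infty)$. Then
$\hat Q(\hat\beta)\le\hat Q(\beta_0)$ gives
$\norm{\overline\psi(\hat\beta)}\le C\norm{\overline\psi(\beta_0)}\prob0$, and
so $\psi^*(\hat\beta)\prob0$ by \eqref{eq:unif}. The continuous function
$\psi^*$ has the single zero $\beta^*$ on the compact set $\mathcal B$. Hence
$\hat\beta\prob\beta^*$.

Since also $\beta_0\to\beta^*$, both points are interior to $\mathcal N$
w.p.a.1. The first-order condition then reads
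\[
\overline\Psi(\hat\beta)'\,\hat\Xi\,
\{\overline\psi(\beta_0)+\tilde\Psi(\hat\beta-\beta_0)\}=0,\qquad
\tilde\Psi\equiv\int_0^1\overline\Psi\big(\beta_0+u(\hat\beta-\beta_0)\big)\,du.
\]
By \eqref{eq:unif} and continuity, $\overline\Psi(\hat\beta)$ and $\tilde\Psi$
converge in probability to $\Psi^*$, which has full column rank. Thus
\begin{equation}
\hat\beta-\beta_0=\{H+o_p(1)\}\,\overline\psi(\beta_0)\ \text{ w.p.a.1},\qquad
H\equiv-(\Psi^{*\prime}\Xi\Psi^*)^{-1}\Psi^{*\prime}\Xi. \label{eq:linear}
\end{equation}
It follows that $\sqrt n(\hat\beta-\beta_0)\dist N(0,H\Omega^*H')$. This
covariance matrix is positive definite because $H$ has full row rank.

Finally, $\Omega_{\psi\psi}\to\Omega^*$ by Lemma~\ref{lem:compare}(ii) and the
Cauchy--Schwarz inequality, and $\Psi=\Psi^*(\beta_0)+o(1)\to\Psi^*$ by
Lemma~\ref{lem:compare}(iii). So $\Sigma\to H\Omega^*H'$, and Slutsky's theorem
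gives the result. \hfill Q.E.D.

\end{document}
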